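\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mat}{\mathrm{mat}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp threshold for the cubic trace test\\ in general network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fit of a network model can be checked through the trace of the cube of the normalized residual matrix. Fu, Hu and Keita (2024) stated that this statistic is asymptotically standard normal whenever the edge probabilities are estimated accurately enough. We show that their conditions are not sufficient, and prove a general replacement. It applies to stable, approximately linear estimators, allows sparse networks, and has no condition on the trace of the estimation error. For edge variances of a common order, $k$ parameters per node and expected degree $d$, the effect of estimation is $O_p(\sqrt{k^3/d})$. This rate is attained by maximum likelihood in a family of log-linear models, for which the standard normal limit holds if and only if $k^3=o(d)$. We verify the conditions for the $\beta$-model, for block models with recoverable labels and up to $o(n^{2/3})$ communities, for latent space models with nonlinear links, and for the spectral estimator in low-rank models. In the last two cases it suffices that $d/\log n\to\infty$.

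\textbf{Key words:} Algorithmic stability; Hypothesis testing; Latent space model; Network data; Normal distribution; Sparse network
\end{abstract}

\section{Introduction}

An undirected network on $n$ nodes is recorded by a symmetric binary matrix $A$. Many models for such data take the edges to be independent and restrict the form of their probabilities $p_{ij}$. To check a model, one fits it, centers and scales $A$ by the fitted probabilities $\hat p_{ij}$, and asks whether the resulting matrix $\tilde A$ looks like noise. The difficulty is that a single network supplies both the fit and the test, while the number of parameters is often of order $n$ or larger.

The early results concern the stochastic block model (SBM). Bickel and Sarkar (2016) and Lei (2016) used extreme eigenvalues of $\tilde A$, and Lubold et al.\ (2025) applied this approach to other models. Dong et al.\ (2020) introduced a cubic trace statistic for the Erd\H{o}s--R\'enyi model. Wu and Hu (2024) studied $T_n=\tr(\tilde A^3)/\sqrt6$ in dense SBMs with $K=o(\sqrt n)$ communities. Other linear spectral statistics of block models were treated by Wang and Yao (2021) and He et al.\ (2026). The latter take dense networks with $K=O(\sqrt n/\log n)$, and their degree-corrected theorem uses the true degree parameters.

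Less is known when every node has continuous parameters. Dzemski (2019) derived a bias-corrected triangle test for a probit model with node effects. Jin et al.\ (2025) proved normal limits for a self-normalized count of signed triangles in four models, the largest being the degree-corrected mixed membership (DCMM) model. They allow sparsity and severe degree heterogeneity. Their estimators are designed to be explicit functions of $A$, and they identify implicitly defined estimators, such as the truncated eigendecomposition, as an obstacle to the analysis.

Our starting point is Theorem 1 of Fu et al.\ (2024). It asserts that $T_n$ is asymptotically $N(0,1)$ in any model if $\max_{ij}|\hat p_{ij}-p_{ij}|=o_p(n^{-1/4})$ and the cubic trace of the normalized estimation error vanishes. The second condition is checked there for the SBM, and only numerically for the $\beta$-model. We show in Proposition \ref{prop:counter} that the assertion fails even with errors of order $\sqrt{\log n}/n$. So some hypothesis on how the estimator depends on the data is needed.

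The contribution of this article is threefold. First, Theorem \ref{thm:null} gives a model-free limit theorem for the same statistic, with an error rate. It permits expected degrees that diverge arbitrarily slowly, and needs no trace condition, sample splitting or explicit formula for the estimator. Second, Theorems \ref{thm:glm} and \ref{thm:sharp} show that the resulting condition $k^3=o(d)$ is the exact threshold for maximum likelihood over a broad class of log-linear models. Third, Theorem \ref{thm:lsm} covers sparse latent space models, whose probability matrices need not have low rank, and the truncated eigendecomposition.

Several tools are borrowed. Stability of an estimator (Bousquet and Elisseeff, 2002) was used in place of sample splitting by Chen et al.\ (2022), and second-order stability appears in the theory of cross-validation; see Lei (2025). Lemma \ref{lem:dec} is a form of the Skorokhod isometry for Bernoulli variables (Privault, 2008). The proof of Theorem \ref{thm:lsm} uses the leave-one-out method, as in Ma et al.\ (2020). The bias of fitted residuals, which drives Theorem \ref{thm:sharp}, goes back to Cox and Snell (1968).

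Section \ref{sec:method} introduces the models and the general theorem. Section \ref{sec:app} applies it to particular estimators and shows that it is sharp. Section \ref{sec:conc} concludes, and the Appendix contains all proofs.

\section{Model and methods}\label{sec:method}

\subsection{Network models}

We first fix notation. The letters $e,f,g$ denote unordered pairs of distinct nodes. The entries $A_e$ are independent Bernoulli variables with means $p_e\in(0,1)$, which may depend on $n$, and $A_{ii}=0$. Put
\[
\sigma_e^2=p_e(1-p_e),\quad x_e=\frac{A_e-p_e}{\sigma_e},\quad
\rho=\min_e\sigma_e^2,\quad \tau=\frac{\max_e\sigma_e^2}{\rho},\quad d=n\rho .
\]
If the $p_e$ have a common order and stay away from one, then $\tau$ is bounded and $d$ has the order of the expected degree. For a vector $y$ indexed by pairs, $\mat(y)$ is the symmetric matrix with entries $y_e$ and zero diagonal. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|X\|_{L^s}=(\bE|X|^s)^{1/s}$. Positive constants $c,C$ do not depend on $n$, and $\rightsquigarrow$ denotes convergence in distribution. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a>0$.

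\textit{\textbf{Log-linear model.}} The vector of logits $\eta_e=\logit p_e$ lies in $\eta^0+\mathcal V$, where $\eta^0$ is a known offset and $\mathcal V\neq\{0\}$ is a known linear space. The SBM with given labels and the $\beta$-model $\eta_{ij}=\beta_i+\beta_j$ (Chatterjee et al., 2011) are examples, as are their versions with covariates.

\textit{\textbf{Low-rank model.}} The $p_{ij}$ are the off-diagonal entries of a symmetric matrix $P$ of fixed rank $m$. We assume that, for some $\varrho=\varrho_n\le1$, all entries of $P$ lie between $c\varrho$ and $\min(\varrho,1-c)$, and its nonzero eigenvalues have modulus at least $cn\varrho$. Subject to these bounds, this includes degree-corrected block models, DCMM models and generalized random dot product graphs.

\textit{\textbf{Latent space model.}} In the spirit of Hoff et al.\ (2002), $\eta_{ij}$ is a smooth function of a global parameter $\theta_0$ and of node parameters $\theta_i,\theta_j$, all of fixed dimension. An example is the \emph{logistic inner product model} $\eta_{ij}=\theta_0+\theta_i^\top J\theta_j$, where $J$ is a given diagonal matrix of signs. In this example we assume that $|\theta_i|\le C$ for $i\geq1$ and that the empirical covariance of $\theta_1,\ldots,\theta_n$ has eigenvalues at least $c$. The unknown intercept $\theta_0$ may tend to $-\infty$.

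\subsection{The spectral-based statistic}

Given estimates $\hat p_e=\hat p_e(A)$, define
\[
r_e=\frac{A_e-\hat p_e}{\sqrt{\hat p_e(1-\hat p_e)}},\quad
\tilde A=\frac{\mat(r)}{\sqrt n},\quad W=\frac{\mat(x)}{\sqrt n},\quad
T_n=\frac{\tr(\tilde A^3)}{\sqrt6},\quad T_n^*=\frac{\tr(W^3)}{\sqrt6}.
\]
Let $\Delta'=\mat((p_e-\hat p_e)/\sigma_e)/\sqrt n$. The conditions of Fu et al.\ (2024) are $\max_e|\hat p_e-p_e|=o_p(n^{-1/4})$ and $\tr(\Delta'^3)=o_p(1)$. They do not determine the limit of $T_n$.

\begin{proposition}\label{prop:counter}
Let all $p_e=1/2$. For every $\gamma\in\bR$ there is an estimator such that $\max_e|\hat p_e-p_e|=O_p(\sqrt{\log n}/n)$, $\tr(\Delta'^3)=o_p(1)$ and $T_n\rightsquigarrow N(3\gamma/\sqrt6,1)$.
\end{proposition}

The earlier proof conditions on $\Delta'$ and then treats the entries of $W$ as independent and centered. To control this dependence, we measure the effect of single edges. For a function $F$ of $A$, let
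\[
D_fF=\sigma_f\bigl(F|_{A_f=1}-F|_{A_f=0}\bigr).
\]
We express the estimation error by $v_e=\sigma_e(\logit\hat p_e-\logit p_e)$, which equals $(\hat p_e-p_e)/\sigma_e$ to first order.

\begin{assumption}\label{ass:1}
For every graph, $\max_e|v_e|\le\sqrt\rho$. There are numbers $k=k_n\ge1$ and $\zeta=\zeta_n$, with $k/\sqrt d\le\zeta\le1$, such that:
\begin{enumerate}
\item[(i)] (Accuracy) $\max_e\|v_e\|_{L^8}\le C\sqrt{k/n}$.
\item[(ii)] (Linearity) $\|v-Hx\|_{L^4}\le C\zeta\sqrt n$ for a deterministic matrix $H$ with $\|H\|\le C$.
\item[(iii)] (Stability) There are deterministic numbers $\omega_I\geq0$, indexed by the sets $I$ of six nodes, with $\sum_I\omega_I^2\le Cn^6$ and the following property. W.o.p., for all $I$ and all $e,f,g\subset I$ with $f\ne g$,
\[
|D_fv_e|\le \frac{Ck}{n},\qquad |D_fv_g|\le\omega_I\frac{\sqrt k}{n},\qquad
|D_fD_gv_e|\le\omega_I\frac{k^{3/2}}{n^2\sqrt\rho}.
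\]
\end{enumerate}
\end{assumption}

The number $k$ plays the role of the number of parameters per node. If $k$ and $\tau$ are bounded, then (iii) holds as soon as changing one edge moves each fitted logit by $O(1/d)$ and the mixed effect of two edges is $O(1/d^2)$. Our main result is the following.

\begin{theorem}\label{thm:null}
Suppose that $d\to\infty$ and Assumption \ref{ass:1} holds. Then
\begin{equation}\label{eq:main}
\|T_n-T_n^*\|_{L^{4/3}}\le C\Bigl(\sqrt{\tau k^3/d}+\sqrt k\,\zeta\Bigr).
\end{equation}
If $\tau k^3=o(d)$ and $k\zeta^2\to0$, then $T_n\rightsquigarrow N(0,1)$. The same limit holds for any estimator that agrees with this one with probability tending to one.
\end{theorem}

\textbf{Remark 1.} Under these conditions, rejecting the model when $|T_n|$ exceeds the $(1-\alpha/2)$ normal quantile gives a test of asymptotic level $\alpha$. None of $k,\zeta,H$ has to be known. In dense networks the required accuracy is $o(n^{-1/3})$. Theorem \ref{thm:sharp} shows that this exponent cannot be improved in Theorem \ref{thm:null}, even for maximum likelihood.

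\section{Goodness-of-fit in log-linear and latent space models}\label{sec:app}

\subsection{Log-linear models}

Let $\Pi$ be the orthogonal projection onto $\{(\sigma_ez_e)_e:z\in\mathcal V\}$, that is, the hat matrix at the true parameter. Put
\[
h=\max_e\Pi_{ee},\qquad k=\max(1,nh),\qquad \Lambda=\max_e\sum_f|\Pi_{ef}|.
\]
If the leverages $\Pi_{ee}$ have a common order, then $nh\asymp\dim(\mathcal V)/n$. The condition
\begin{equation}\label{eq:reg}
(\Lambda^2+k)\,h\log n=o(\rho)
\end{equation}
will ensure that the maximum likelihood estimator (MLE) exists and is uniformly consistent.

\begin{theorem}\label{thm:glm}
In a log-linear model with $d\to\infty$ and \eqref{eq:reg}, the MLE exists w.o.p., and the statistic computed from it satisfies
\[
T_n-T_n^*=O_p\bigl(\sqrt{\tau k^3/d}\bigr).
\]
In particular, $T_n\rightsquigarrow N(0,1)$ if $\tau k^3=o(d)$.
\end{theorem}

\begin{corollary}\label{cor}
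We have $T_n\rightsquigarrow N(0,1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The $\beta$-model is fitted by the MLE and $\tau^3(\tau+\log n)=o(d)$. This holds if $\max_i|\beta_i|\le a\log n$ for a fixed $a<1/10$. It also holds if $\max_{ij}|\beta_i-\beta_j|\le C$ and $d/\log n\to\infty$.
\item[(b)] An SBM has bounded $\tau$ and $K$ communities of size at least $cn/K$. Its labels are recovered exactly with probability tending to one, and it is fitted by block averages. Either $K=O(\sqrt{n/\log n})$ and $d\to\infty$, or $K=o(n^{1/2}d^{1/6})$ and $d\ge\log^3n$.
\end{enumerate}
\end{corollary}

Part (a) settles the case that Fu et al.\ (2024) checked by simulation. In dense networks, part (b) extends the range $K=o(n^{1/2})$ of Wu and Hu (2024), who also assume exact recovery, to $K=o(n^{2/3})$. The next result shows that both the rate and the threshold in Theorem \ref{thm:glm} are attained.

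\begin{theorem}\label{thm:sharp}
Let $p=p_n\le1/4$, and let $m=m_n$ be a power of two with $m^2\log n=o(np)$. There are log-linear models with all $p_e=p$, $k\asymp m$ and $\dim\mathcal V\asymp kn$, which satisfy \eqref{eq:reg} and for which the MLE gives
\[
\bP\bigl\{T_n-T_n^*\ge c\sqrt{k^3/d}\bigr\}\ge c
\]
for all large $n$. In these models, $T_n\rightsquigarrow N(0,1)$ if and only if $k^3=o(d)$.
\end{theorem}

\textbf{Remark 2.} For dense networks the threshold is $n^{4/3}$ parameters. It is a threshold for the class of models, and a particular model may tolerate more.

\subsection{Latent space and low-rank models}

Let $\theta^*$ be the true value of $\theta=(\theta_0,\ldots,\theta_n)$; the block $\theta_0$ may be absent. We equip the parameter space with the Hilbert norm $\|z\|^2=n|z_0|^2+\sum_{i\ge1}|z_i|^2$, and put $\|z\|_{\max}=\max_{i\ge0}|z_i|$. The derivative in direction $z$ is $\partial_z$. The subspace $\cN$ below accounts for symmetries of the model, such as rotations.

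\begin{assumption}\label{ass:2}
We have $\tau\le C$, and there is a subspace $\cN$ such that, with $\mathcal U=\{\theta:\|\theta-\theta^*\|_{\max}\le c\}$:
\begin{enumerate}
\item[(i)] The partial derivatives of each $\eta_e$ of orders one to three are continuous and bounded by $C$ on $\mathcal U$.
\item[(ii)] $\sum_e(\partial_z\eta_e(\theta^*))^2\ge cn\,\mathrm{dist}(z,\cN)^2$ for all $z$.
\item[(iii)] Each $w\in\cN$ has $\|w\|_{\max}\le C\|w\|/\sqrt n$. For each $w\in\cN$ and $\theta\in\mathcal U$ there is $w'$ with $\|w'-w\|\le\|w\|/2$ and $\partial_{w'}\eta_e(\theta)=0$ for all $e$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lsm}
Let $d/\log n\to\infty$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:2} there is $c_1>0$ such that, w.o.p., the likelihood equations have exactly one root $\hat\theta$ with $\|\hat\theta-\theta^*\|_{\max}\le c_1$ and $\hat\theta-\theta^*\perp\cN$. For $\hat p_e=p_e(\hat\theta)$,
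\begin{equation}\label{eq:lsm}
T_n-T_n^*=O_p\bigl(\sqrt{\log n/d}\bigr)\qquad\text{and}\qquad T_n\rightsquigarrow N(0,1).
\end{equation}
The logistic inner product model satisfies Assumption \ref{ass:2}.
\item[(b)] In the low-rank model, \eqref{eq:lsm} holds when $(\hat p_{ij})$ is obtained from $A$ by keeping its $m$ eigenvalues of largest modulus.
\end{enumerate}
\end{theorem}

\textbf{Remark 3.} The statistic depends only on the fitted probabilities, so part (a) covers any algorithm that finds the consistent root up to symmetries. We do not claim that this root is the global maximizer. The estimator in part (b) is the one given by adjacency spectral embedding.

\section{Conclusion}\label{sec:conc}

The accuracy conditions proposed earlier do not calibrate the cubic trace test, whereas accuracy together with linearity and second-order stability does. For regular log-linear models with comparable edge variances, the test is valid when the cube of the number of parameters per node is small compared with the degree, and this condition is sharp. We have treated only the null distribution. We do not know whether the factor $\tau$ in \eqref{eq:main} is needed, and our results do not subsume those of Jin et al.\ (2025) under severe degree heterogeneity. Another open question is whether a data-driven centering restores normality beyond $k^3\asymp d$.

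\section{Appendix}

\subsection{Preliminary results}

Throughout, $n$ is large and $d\ge1$. With $\kappa_e=(1-2p_e)/\sigma_e$, we have
\begin{equation}\label{eq:x}
|x_e|,|\kappa_e|\le\rho^{-1/2},\qquad x_e^2=1+\kappa_ex_e,\qquad x_e^3=\kappa_e+(1+\kappa_e^2)x_e.
\end{equation}
If $\bE_e$ averages over $A_e$ only, then $F=\bE_eF+x_eD_eF$ and $D_eF=\bE_e(x_eF)$. For a set $S$ of pairs, write $x_S=\prod_{e\in S}x_e$ and $D_S=\prod_{e\in S}D_e$.

We use the following chain rule. Let $f\neq g$, and let $F(s,t)$ be the bilinear interpolation of a vector-valued $F$ in $(A_f,A_g)$. For $\phi\in C^2$,
\begin{equation}\label{eq:chain}
D_fD_g\phi(F)=\int_0^1\!\!\int_0^1\bigl\{\phi'(F(s,t))D_fD_gF+\phi''(F(s,t))[F_f,F_g]\bigr\}\,ds\,dt .
\end{equation}
Here $F_f=\sigma_f\partial_sF(s,t)$ is a convex combination of the two values of $D_fF$, and likewise for $F_g$.

If an event holds w.o.p.\ and $j$ is fixed, then w.o.p.\ it holds at every graph that differs from $A$ in at most $j$ pairs. Indeed, there are at most $n^{2j}$ sets of pairs to flip, and each changes the probability of a graph by a factor at most $\rho^{-j}\le n^j$. We call such graphs \emph{nearby}. In particular, Assumption \ref{ass:1}(iii) is unaffected by changing the estimator outside a w.o.p.\ event. The variables whose moments we estimate are bounded by powers of $n$, so the complement of a w.o.p.\ event contributes negligibly and is ignored.

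The first lemma is a standard moment computation for signed subgraph counts; compare Janson (1994).

\begin{lemma}\label{lem:clt}
If $d\to\infty$, then $T_n^*\rightsquigarrow N(0,1)$.
\end{lemma}

\begin{proof}
Expand the $s$th moment of $T_n^*=\sqrt6\,n^{-3/2}\sum_{i<j<l}x_{ij}x_{jl}x_{li}$. A tuple of $s$ triangles contributes only if it covers each of its edges at least twice. If its union has $V$ nodes and $E$ edges, then $V\le E\le3s/2$. By \eqref{eq:x}, the tuples of one shape contribute
\[
O(n^{V-3s/2}\rho^{E-3s/2})=O(n^{V-E}d^{E-3s/2}).
\]
This vanishes unless $V=E=3s/2$, which means $s/2$ node-disjoint triangles, each used twice. For even $s$, these tuples contribute $(s-1)!!+o(1)$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $m\le3$. For each $t$ in a finite set, let $S_t$ be a set of $m$ pairs and let $F_t$ be any function of $A$. Let $[F_t]_{j,t'}$ be the maximum of $|D_UF_t|$ over $U\subset S_t\cup S_{t'}$ with $|U|=j$ and over graphs that agree with $A$ outside $S_t$. Then
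\[
\bE\Bigl(\sum_tx_{S_t}F_t\Bigr)^2\le C\sum_{t,t'}\ \sum_{s=0}^{|S_t\cap S_{t'}|}\bE\,[F_t]_{m-s,t'}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:x}, $x_eF=x_e\tilde\bE_eF+D_eF$, where $\tilde\bE_eF=(1-p_e)F|_{A_e=1}+p_eF|_{A_e=0}$ is an average. Hence
\[
x_{S_t}F_t=\sum_{U\subset S_t}x_U\,\tilde\bE_UD_{S_t\setminus U}F_t .
\]
Order each $S_t$, and split the sum over $t$ and $U$ into $2^m$ sums according to the positions occupied by $U$. Each has the form $\sum_tx_{U_t}G_t$, where $|U_t|$ is constant and $G_t=\tilde\bE_{U_t}D_{S_t\setminus U_t}F_t$ does not depend on the entries in $U_t$. Averaging over the entries in $U_t\cup U_{t'}$ gives
\[
\bE(x_{U_t}G_t\,x_{U_{t'}}G_{t'})=\bE\bigl(D_{U_{t'}\setminus U_t}G_t\cdot D_{U_t\setminus U_{t'}}G_{t'}\bigr).
\]
So the second moment is at most $\sum_{t,t'}\bE(D_{U_{t'}\setminus U_t}G_t)^2$. The expression in parentheses vanishes if a difference is repeated. Otherwise it is an average of differences of $F_t$ of order $m-|U_t\cap U_{t'}|$.
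\end{proof}

\begin{lemma}\label{lem:poly}
Let $k\geq1$, $\|H\|\le C$, $\|H\|_F^2\le Ckn$ and $L=\mat(Hx)/\sqrt n$. For $L'\in\{W,L\}$,
\[
\bE\|L'L\|_F^2\le Ck,\qquad \bE\{\tr(L'L^2)\}^2\le Ck^2/d .
\]
\end{lemma}

\begin{proof}
Write $\sqrt nL=\sum_ex_eM_e$ and $\sqrt nL'=\sum_ex_eM'_e$. Then $\|M'_e\|_F\le C$ and $\sum_e\|M_e\|_F^2\le Ckn$. Since $H$ and the identity have bounded norm,
\begin{equation}\label{eq:frame}
\sum_e\{\tr(M'_eX)\}^2\le C\|X\|_F^2\qquad\text{for every matrix }X.
\end{equation}
For a vector $z$, apply this to each of the $n$ coordinates of $M'_ez$. We get $\sum_e|M'_ez|^2\le Cn|z|^2$, that is, $\|\sum_eM_e'^2\|\le Cn$. Consequently,
\begin{equation}\label{eq:three}
\sum_{e,f}\|M'_eM_f\|_F^2\le Ckn^2,\qquad
\Bigl\|\sum_eM'_eM_e\Bigr\|_F^2\le Ckn^2,\qquad
\sum_e\|M'_eM_e\|_F^2\le Ckn ,
\end{equation}
since the first two quantities are at most $\|\sum_eM_e'^2\|\sum_e\|M_e\|_F^2$. The monomials $x_S$ are orthonormal, so \eqref{eq:x} gives $\bE\|L'L\|_F^2\le Cn^{-2}(kn^2+kn/\rho)\le Ck$.

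Let $\Gamma_{efg}$ be the symmetrization of $\tr(M'_eM_fM_g)$. The bounds above also hold with $M'=M$, and any two of the three factors include an unprimed one. Applying \eqref{eq:frame} to one factor and \eqref{eq:three} to the other two gives
\[
\sum_{e,f,g}\Gamma_{efg}^2+\sum_g\Bigl(\sum_e\Gamma_{eeg}\Bigr)^2\le Ckn^2,\qquad
\sum_{e,g}\Gamma_{eeg}^2\le Ckn .
\]
Also $\sum_e|\Gamma_{eee}|\le C\sum_e\|M_e\|_F^2\le Ckn$. Expand $\sum\Gamma_{efg}x_ex_fx_g$ in the monomials $x_S$ by \eqref{eq:x}. Its mean has modulus at most $Ckn/\sqrt\rho$, and its variance is at most $C(kn^2+kn/\rho^2)$. Dividing the second moment by $n^3$ gives $C(k^2/d+k/n+k/d^2)\le Ck^2/d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

Here $x_e=\pm1$. Let $S_{ij}=\sum_{l\ne i,j}x_{il}x_{lj}$ and $w_e=\gamma n^{-3/2}S_e$, and define $\logit\hat p_e=-2w_e$. By Hoeffding's inequality, $\max_e|w_e|=O_p(\sqrt{\log n}/n)$. This gives the stated accuracy, and $|\tr(\Delta'^3)|\le\|\Delta'\|_F^3=o_p(1)$.

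We have $r_e=x_e\cosh w_e+\sinh w_e$. Thus $\tilde A=W+B$, where $B_e=(w_e+O(w_e^2))/\sqrt n$ and $\|B\|_F^2=O_p(\log n/n)$. Since $\|W\|_F\le\sqrt n$, both $\tr(WB^2)$ and $\tr(B^3)$ are $o_p(1)$. Finally,
\[
\tr(W^2B)=(1+o_p(1))\,\gamma n^{-3}\sum_{i\ne j}S_{ij}^2=\gamma+o_p(1),
\]
because $\sum_{i\neq j}S_{ij}^2$ equals $n(n-1)(n-2)$ plus a centered sum over four-cycles with variance $O(n^4)$. Lemma \ref{lem:clt} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:null}}

Put
\[
\eps=\sqrt{k/d},\qquad \lambda_1=\eps/\sqrt n,\qquad \lambda_2=\sqrt k\,\lambda_1^2,\qquad y_e=v_e/\sqrt\rho\in[-1,1].
\]
Let $Y_e=|y_e(A)|+\eps$, so that $\|Y_e\|_{L^8}\le C\eps$. For a set $I$ of fewer than six nodes, define $\omega_I$ as the minimum of $\omega$ over its six-element supersets. Then $\sum_{|I|=j}\omega_I^2\le Cn^j$ for $j\le6$.

\textit{Step 1: the residuals.} Let $u_e=v_e/\sigma_e$, and let superscripts $0,1$ indicate evaluation at $A_e=0,1$. Directly from the definition, $r_e=x_e\exp\{-(2A_e-1)u_e/2\}$. Hence $r_e=x_ea_e+\sqrt\rho\,b_e$, where
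\begin{equation}\label{eq:ab}
\begin{split}
a_e&=(1-p_e)\exp(-u_e^1/2)+p_e\exp(u_e^0/2),\\
b_e&=\sigma_e\rho^{-1/2}\{\exp(-u_e^1/2)-\exp(u_e^0/2)\}.
\end{split}
\end{equation}
As functions of $(y_e^0,y_e^1)\in[-1,1]^2$, both $a_e-1$ and $b_e$ vanish at the origin and have uniformly bounded first and second derivatives.

We work on the event that (iii) holds at all nearby graphs. A flip changes $y_e$ by at most $C\eps^2$. So, at all nearby graphs,
\begin{equation}\label{eq:size}
|a_e-1|+|b_e|\le CY_e,\qquad |b_e+y_e|\le CY_e^2 .
\end{equation}
Since $D_ey_e^s=0$, condition (iii) gives $|D_fy_e^s|\le C\lambda_1\min(\omega_I,\sqrt k)$ and $|D_fD_gy_e^s|\le\omega_I\lambda_2$ for all $e,f,g\subset I$ and $s=0,1$. Let $F$ be a fixed polynomial in the $a_e,b_e$ with $e\subset I$. By \eqref{eq:chain}, for pairs inside $I$,
\begin{equation}\label{eq:diff}
|D_fF|\le C\omega_I\lambda_1,\qquad |D_fD_gF|\le C\omega_I\lambda_2,\qquad
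|D_eD_fD_gF|\le C\sqrt{\tau\rho}\,\omega_I\lambda_2 .
\end{equation}
The third bound follows from the second and $\sigma_e\le\sqrt{\tau\rho}$.

Write $\tilde A=W+Z+B$, with $Z=\mat(x_e(a_e-1))/\sqrt n$ and $B=\sqrt{\rho/n}\,\mat(b)$. Then
\begin{equation}\label{eq:split}
\tr(\tilde A^3)-\tr(W^3)=\Sigma_3+3\Sigma_2+3\Sigma_1+3\tr(WB^2)+\tr(B^3),
\end{equation}
where $\Sigma_3=\tr\{(W+Z)^3-W^3\}$, $\Sigma_2=\tr\{(W+Z)^2B\}$ and $\Sigma_1=\tr(ZB^2)$.

\textit{Step 2: the terms controlled by stability.} Summing over ordered triangles $t=(e,f,g)$,
\begin{gather*}
\Sigma_3=n^{-3/2}\sum_tx_ex_fx_g\,(a_ea_fa_g-1),\qquad
\Sigma_2=\sqrt\rho\,n^{-3/2}\sum_tx_ex_f\,a_ea_fb_g,\\
\Sigma_1=\rho\, n^{-3/2}\sum_tx_e\,(a_e-1)b_fb_g .
\end{gather*}
Apply Lemma \ref{lem:dec} to $\Sigma_m$, taking for $I$ the set of nodes of $t$ and $t'$. Two triangles with at least $s$ common edges span at most $6,4,3,3$ nodes for $s=0,1,2,3$. For $\Sigma_1$, a first difference of $(a_e-1)b_fb_g$ is at most $C\omega_I\lambda_1(Y_e+Y_f+Y_g)^2$. Thus \eqref{eq:size} and \eqref{eq:diff} yield
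\begin{align*}
\bE\Sigma_3^2&\le Cn^{-3}(n^6\tau\rho\lambda_2^2+n^4\lambda_2^2+n^3\lambda_1^2+n^3\eps^2),\\
\bE\Sigma_2^2&\le C\rho n^{-3}(n^6\lambda_2^2+n^4\lambda_1^2+n^3\eps^2),\\
\bE\Sigma_1^2&\le C\rho^2n^{-3}(n^6\lambda_1^2\eps^4+n^4\eps^6).
\end{align*}
Since $\rho n^3\lambda_2^2=d^2\eps^6=k^3/d$, each line is at most $C\tau k^3/d$. Applying the same lemma to $\sum_jx_{ij}b_{jl}$ for fixed $i\ne l$, and then summing, gives
\begin{equation}\label{eq:WB}
\sum_{i\ne l}\bE(WB)_{il}^2\le C\rho n^{-2}(n^4\lambda_1^2+n^3\eps^2)\le Ck .
\end{equation}

\textit{Step 3: the terms controlled by linearity.} By (i) and (ii), $\|H\|_F^2=\bE|Hx|^2\le Ckn$. Let $L$ be as in Lemma \ref{lem:poly}, and put $R=B+L$. By (ii) and \eqref{eq:size},
\begin{equation}\label{eq:R}
(\bE\|R\|_F^4)^{1/4}\le C\zeta+C\sqrt d\,\eps^2\le C\zeta .
\end{equation}
Now
\begin{align*}
\tr(WB^2)&=\tr(WL^2)+\tr(WBR)-\tr(LWR),\\
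\tr(B^3)&=-\tr(L^3)+3\tr(L^2R)-3\tr(LR^2)+\tr(R^3).
\end{align*}
By Lemma \ref{lem:poly}, the first term on each right side has $L^2$ norm at most $Ck/\sqrt d$. The matrix $R$ has zero diagonal. Hence \eqref{eq:WB}, \eqref{eq:R}, Lemma \ref{lem:poly} and H\"older's inequality bound $\tr(WBR)$, $\tr(LWR)$ and $\tr(L^2R)$ by $C\sqrt k\zeta$ in $L^{4/3}$. The last two traces are at most $\|L^2\|_F^{1/2}\|R\|_F^2$ and $\|R\|_F^3$ in modulus. Their $L^{4/3}$ norms are at most $Ck^{1/4}\zeta^2$ and $C\zeta^3$.

Substitution in \eqref{eq:split} proves \eqref{eq:main}. The remaining assertions follow from Lemma \ref{lem:clt}. \qed

\subsection{Proofs of Theorem \ref{thm:glm} and Corollary \ref{cor}}

We verify Assumption \ref{ass:1} with $H=\Pi$ and $\zeta=k/\sqrt d$, which tends to zero. By \eqref{eq:reg}, we can choose $\delta=\delta_n$ with
\[
h\log n/\rho=o(\delta^2),\qquad \delta^2(\Lambda^2+k)=o(1).
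\]
The columns $\Pi_f$ satisfy $|\Pi_f|\le\sqrt h$, and every $z$ in the range of $\Pi$ satisfies
\begin{equation}\label{eq:range}
\max_e|z_e|\le\sqrt h\,|z|.
\end{equation}

\textit{Existence.} Define $q_e$ by $(\hat p_e-p_e)/\sigma_e=v_e+q_e(v_e)$, and let $q$ act coordinatewise. Then $q_e(0)=q_e'(0)=0$, and $|q_e''|\le C/\sqrt\rho$ on $[-\sqrt\rho,\sqrt\rho]$. The model constraint and the likelihood equations together read
\begin{equation}\label{eq:fix}
v=\Pi x-\Pi q(v).
\end{equation}
Each $(\Pi x)_e$ has variance at most $h$ and summands bounded by $h/\sqrt\rho$. By Bernstein's inequality, $\|(\Pi x)_e\|_{L^8}\le C\sqrt h$, and w.o.p.\ $\max_e|(\Pi x)_e|\le\delta\sqrt\rho/2$. On the cube $\max_e|v_e|\le\delta\sqrt\rho$ we have $|q_e'|\le C\delta$, and $\Lambda\delta\to0$. So, on this event, the right side of \eqref{eq:fix} maps the cube into itself and is a contraction in the maximum norm. Its fixed point is the MLE, by strict concavity. Off the event, set $v=0$.

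\textit{Conditions (i) and (ii).} We have $|v_e|\le|(\Pi x)_e|+C\delta\sum_f|\Pi_{ef}||v_f|$. Taking $L^8$ norms and then the maximum over $e$ gives $\max_e\|v_e\|_{L^8}\le C\sqrt h$. W.o.p.,
\[
|v-\Pi x|\le|q(v)|\le C\rho^{-1/2}\Bigl(\sum_ev_e^4\Bigr)^{1/2},
\]
and the right side has $L^4$ norm at most $Cnh/\sqrt\rho\le C\zeta\sqrt n$.

\textit{Condition (iii).} By \eqref{eq:fix}, w.o.p.\ $|D_fv-\Pi_f|\le C\delta|D_fv|$. With \eqref{eq:range}, this gives
\begin{equation}\label{eq:first}
|D_fv-\Pi_f|\le C\delta\sqrt h,\qquad |D_fv_e-\Pi_{ef}|\le C\delta h .
\end{equation}
In particular $|D_fv_e|\le Ch$. For $f\ne g$, put $\pi_{fg}=(\sum_e\Pi_{ef}^2\Pi_{eg}^2)^{1/2}$. We have $D_fD_gv=-\Pi D_fD_gq(v)$, so \eqref{eq:chain} and \eqref{eq:first} give
\[
|D_fD_gv|\le C\delta|D_fD_gv|+C\rho^{-1/2}(\pi_{fg}+\delta h^{3/2}).
\]
By \eqref{eq:range}, $|D_fD_gv_e|\le C\rho^{-1/2}(\sqrt h\,\pi_{fg}+\delta h^2)$. Since $h\le k/n$ and $\delta\sqrt k\le1$, the inequalities in (iii) hold with
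\[
\omega_I=C+C\sum_{f,g\subset I,\ f\ne g}\Bigl(\frac{n|\Pi_{fg}|}{\sqrt k}+\frac{n^{3/2}\pi_{fg}}{k}\Bigr).
\]
Two distinct pairs lie in at most $n^3$ sets $I$. Moreover $\sum_{f,g}\Pi_{fg}^2\le n^2h\le kn$ and $\sum_{f,g}\pi_{fg}^2=\sum_e\Pi_{ee}^2\le k^2$. Hence $\sum_I\omega_I^2\le Cn^6$, and Theorem \ref{thm:null} applies. \qed

\medskip
\textit{Proof of Corollary \ref{cor}.} In (a), the inequality $\sum_{i<j}(\gamma_i+\gamma_j)^2\ge(n-2)|\gamma|^2$ gives $h\le2\tau/(n-2)$. To bound $\Lambda$, let $\max_e|y_e|\le1$ and write $(\Pi y)_{ij}=\sigma_{ij}(\gamma_i+\gamma_j)$. From $|\Pi y|\le n$ we get $|\gamma|^2\le Cn/\rho$. The normal equation
\[
\gamma_i\sum_{j\ne i}\sigma_{ij}^2=\sum_{j\ne i}\sigma_{ij}y_{ij}-\sum_{j\ne i}\sigma_{ij}^2\gamma_j
\]
and the Cauchy--Schwarz inequality give $|\gamma_i|\le C\sqrt{\tau/\rho}$. Thus $\Lambda\le C\tau$ and $k\le C\tau$, and Theorem \ref{thm:glm} applies. In the first special case, $\tau\le n^{2a}$ and $d\ge n^{1-2a}/4$. In the second, $\tau$ is bounded.

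In (b), we may use the true labels. Then $\Pi$ averages over blocks, so $\Lambda=1$ and $h\le CK^2/n^2$. In the first case, $k=1$ and $h\log n=O(1/n)=o(\rho)$. In the second, $k=o(d^{1/3})$ and $k^2\log n=o(d)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\textit{The model.} Take disjoint node sets $V_0,V_1,V_2$ of size $N=m\lfloor n/(3m)\rfloor$. Attach a unit vector $w_i\in\bR^m$ to each $i\in V_1\cup V_2$. On $V_1$ use the standard basis, and on $V_2$ use the normalized columns of the Sylvester--Hadamard matrix, each vector $N/m$ times. Then $\sum_iw_iw_i^\top$ is $2N/m$ times the identity. At least half of the pairs in $V_1\times V_2$ have $w_i^\top w_{i'}=m^{-1/2}$. Group these pairs into classes of size $2N/m$, discarding a remainder. The union $\mathcal F$ of the classes has at least $N^2/4$ elements.

The offset is $\logit p$, and there are two kinds of parameter blocks. Each $j\in V_0$ has a vector $\theta_j\in\bR^m$, which adds $\theta_j^\top w_i$ to $\eta_{ji}$ for $i\in V_1\cup V_2$. Each class has a scalar, which is added to the logits on one half of the class and subtracted on the other half. All other pairs have no parameter, and the true parameters are zero.

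The matrix $\Pi$ is block diagonal and $h=m/(2N)$. Its entries are $\Pi_{ji,ji'}=h\,w_i^\top w_{i'}$ in blocks of the first kind, and $\pm h$ in the classes. Thus $k=nh\asymp m$, $\Lambda\le\sqrt m$, $\tau=1$, $\dim\mathcal V\asymp kn$, and \eqref{eq:reg} holds. Carry out the construction of the previous proof separately in each block, including the rule $v=0$ off the good event. The resulting estimator equals the MLE w.o.p.\ and satisfies Assumption \ref{ass:1}. Its blocks are independent, $u_e=y_e$, $|y_e|\le\delta$, and $\eps=o(\delta)$.

A triangle containing a pair without parameter contributes zero to $\bE T_n$. Hence
\begin{equation}\label{eq:mean}
\bE T_n=\sqrt6\,n^{-3/2}\sum_{j\in V_0}\ \sum_{ii'\in\mathcal F}\bE(r_{ji}r_{ji'})\,\bE r_{ii'} .
\end{equation}

\textit{The mean of a residual.} Let $g\in\mathcal F$. Exchanging the data in the two halves of its class reverses the sign of the fitted scalar, so $\bE y_g=0$. Therefore
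\[
\tfrac12\bE(y_g^0+y_g^1)=(\tfrac12-p)\,\bE(y_g^1-y_g^0)=(\tfrac12-p)(1+O(\delta))\,h/\rho,
\]
by \eqref{eq:first}. Since $|y_g^1-y_g^0|\le C\eps^2$ w.o.p., Taylor expansion of \eqref{eq:ab} gives $b_g=-(y_g^0+y_g^1)/2+O(Y_g^3)$. As $\eps^2=h/\rho$,
\begin{equation}\label{eq:rg}
\bE r_g=\sqrt\rho\,\bE b_g=-(1+o(1))(\tfrac12-p)\,h/\sqrt\rho .
\end{equation}
By symmetry, this number is the same for all $g\in\mathcal F$.

\textit{The product of two residuals.} Let $e=ji$ and $f=ji'$ be as in \eqref{eq:mean}. Averaging over $A_e$ and $A_f$ gives
\[
\bE(r_er_f)=\bE(D_fa_e\,D_ea_f)+\sqrt\rho\,\bE(a_eD_eb_f+a_fD_fb_e)+\rho\,\bE(b_eb_f).
\]
The first term is $O(h^2/\rho)=O(\delta h)$. By \eqref{eq:ab} and \eqref{eq:first}, $a_e=1+O(\delta)$ and $\sqrt\rho\,D_eb_f=-\Pi_{ef}+O(\delta h)$ w.o.p. So the second term is $-2\Pi_{ef}+O(\delta h)$. Since $\sqrt\rho\,b_e=-(\Pi x)_e+\sqrt nR_e$, the third term is
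\[
\Pi_{ef}+O\bigl(\sqrt{nh}\,(\|R_e\|_{L^2}+\|R_f\|_{L^2})\bigr).
\]
There are at least $cn^3$ triangles in \eqref{eq:mean}, and each pair lies in at most $n$ of them. By \eqref{eq:R}, the last error therefore has average $O(\sqrt{nh}\,\zeta/n)=O(\eps h)$. Now $\Pi_{ef}=h/\sqrt m$ and $\delta\sqrt m\to0$. Hence the average of $\bE(r_er_f)$ is $-(1+o(1))h/\sqrt m$.

\textit{Conclusion.} By \eqref{eq:mean} and \eqref{eq:rg},
\[
\bE(T_n-T_n^*)=\bE T_n\ge cn^{3/2}h^2/\sqrt{m\rho}\ge c\gamma_n,\qquad \gamma_n=\sqrt{k^3/d}.
\]
Theorem \ref{thm:null} gives $\|T_n-T_n^*\|_{L^{4/3}}\le C\gamma_n$. By H\"older's inequality,
\[
c\gamma_n/2\le C\gamma_n\,\bP\{T_n-T_n^*\ge c\gamma_n/2\}^{1/4},
\]
which is the first claim.

If $\gamma_n\to0$, the normal limit follows from Theorem \ref{thm:glm}. Otherwise, pass to a subsequence on which $\gamma_n$ has a limit in $(0,\infty]$. If the limit is infinite, $T_n$ is not tight. If it is finite, $T_n$ is uniformly integrable and its mean stays away from zero. In neither case can $T_n$ converge to $N(0,1)$. These conclusions transfer to the unmodified MLE. \qed

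\subsection{Proof of Theorem \ref{thm:lsm}}

\textit{Step 1: the two examples.} In the low-rank model, an eigenvector for a nonzero eigenvalue of $P$, normalized to unit length, has entries $O(n^{-1/2})$. So $P=\varrho\,\Theta J\Theta^\top$, where $J$ is a diagonal sign matrix, $\Theta$ has bounded rows $\theta_i^\top$, and $\Theta^\top\Theta\succeq cn$. Also $\rho\asymp\varrho$. We check Assumption \ref{ass:2} for this parametrization, which has no $\theta_0$, and for the logistic inner product model.

The bound on $\tau$ and condition (i) are immediate. Let $\cN$ consist of the directions with $z_0=0$ and node part $\Theta\Omega$, where $\Omega J$ is antisymmetric. At a point with node matrix $\Theta'$, the direction $w'=\Theta'\Omega$ leaves $\Theta'J\Theta'^\top$ unchanged to first order. This gives (iii) when $\mathcal U$ is small.

For (ii), let $z$ have node part $\Theta M+Y$ with $\Theta^\top Y=0$. Up to factors of order one, the $\partial_z\eta_{ij}$ are the entries of
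\[
X=z_0\mathbf 1\mathbf 1^\top+\Theta(MJ+JM^\top)\Theta^\top+YJ\Theta^\top+\Theta JY^\top .
\]
In the logistic model, the covariance condition shows that $\mathbf 1$ has squared distance at least $cn$ from the column space of $\Theta$. Projecting $X$ on both sides onto the orthogonal complement of that space gives $n|z_0|\le C\|X\|_F$. The last three terms of $X$ are mutually orthogonal. So in both models
\[
\|X\|_F^2\ge c\bigl(n^2z_0^2+n^2\|MJ+JM^\top\|_F^2+n\|Y\|_F^2\bigr)\ge cn\,\mathrm{dist}(z,\cN)^2 .
\]
Since $X$ depends on $z$ only modulo $\cN$, its diagonal contributes at most $C\,\mathrm{dist}(z,\cN)^2$. This proves (ii).

\textit{Step 2: a strongly convex problem.} Let $z=\theta-\theta^*$ and $\xi_e=A_e-p_e$, and let $P_\cN$ be the orthogonal projection onto $\cN$. Consider
\[
\ell(z)=\sum_e\{\chi_e(z)-\xi_e\psi_e(z)\}+\sum_i\chi_{ii}(z_i)+\frac d2\|P_\cN z\|^2 .
\]
For (a), take $\psi_e=\eta_e(\theta)$, $\chi_e=\log(1+\exp\psi_e)-p_e\psi_e$ and $\chi_{ii}=0$. For (b), take $\psi_e=p_e(\theta)/\rho$, $\chi_e=(p_e(\theta)-p_e)^2/(2\rho)$ and $\chi_{ii}=P_{ii}(\theta)^2/(4\rho)$. Apart from the penalty and a constant, $\ell$ is the negative log-likelihood in (a), and $\|A-P(\theta)\|_F^2/(4\rho)$ in (b).

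In both cases, the derivatives of orders one to three are $O(1)$ for $\psi_e$ and $O(\rho)$ for $\chi_e,\chi_{ii}$. Also $\nabla\chi_e(0)=0$ and $\partial_z^2\chi_e(0)\ge\rho(\partial_z\eta_e(\theta^*))^2$. Thus $\nabla^2\ell(0)=\mathcal I-Q$, where $\mathcal I\succeq cd$ is deterministic and $Q=\sum_e\xi_e\nabla^2\psi_e(0)$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $N\times N$ matrices with $\|X_e\|\le b$ and $\|\sum_e\bE X_e^2\|\le s$, it states that
\[
\bP\Bigl\{\Bigl\|\sum_eX_e\Bigr\|\ge t\Bigr\}\le2N\exp\Bigl(-\frac{t^2}{2s+2bt/3}\Bigr).
\]
Put $|z|_{ij}=|z_0|+|z_i|+|z_j|$. Then $|z|_e\le2\|z\|$ and $\rho\sum_e|z|_e^2\le Cd\|z\|^2$, so the inequality applies to $Q$ with $b=C$ and $s=Cd$. Hence $(\bE\|Q\|^8)^{1/8}\le C\sqrt{d\log n}$.

Let $\mu_e=|\xi_e|+\rho$. Let $\cG$ be the event that $\nabla^2\ell(0)\succeq cd/2$ and $\max_i\sum_j\mu_{ij}\le Cd$. It holds w.o.p., since $d/\log n\to\infty$. On $\cG$,
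\begin{equation}\label{eq:third}
|\nabla^3\ell[w,w',w'']|\le Cd\,\|w\|_{\max}\|w'\|\|w''\|.
\end{equation}
So, for small $c_1$, $\ell$ is strongly convex with modulus $cd$ on $\{\|z\|_{\max}\le c_1\}$. Let $\hat z$ be its minimizer on this set, with $\hat z=0$ off $\cG$. The variational inequalities for constrained minimizers give, for $A,A'\in\cG$,
\begin{equation}\label{eq:lip}
\|\hat z\|\le\frac Cd\|\nabla\ell(0)\|,\qquad
\|\hat z(A)-\hat z(A')\|\le\frac Cd\sum_e|A_e-A'_e| .
\end{equation}

\textit{Step 3: blockwise bounds.} Let $2\le s\le d$, and let $\partial_i$ denote the partial gradient in block $i$. Bernstein's inequality gives $\|\partial_i\ell(0)\|_{L^s}\le C\sqrt{sd}$ for $i\ge1$, and $\|\partial_0\ell(0)\|_{L^s}\le C\sqrt{snd}$. By \eqref{eq:lip}, $\|\hat z\|/\sqrt n$ has $L^s$ norm at most $C\sqrt{s/d}$. The same then holds for $\hat z_0$.

Fix $i\ge1$. The block $\hat z_i$ minimizes $\ell$ when the other blocks are held at $\hat z$. Comparing it with $z_i=0$, and using Assumption \ref{ass:2}(iii) for the penalty, we obtain
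\[
cd\,|\hat z_i|\le|\partial_i\ell(0)|+Cd\|\hat z\|/\sqrt n+C\sum_j\mu_{ij}|\hat z_j| .
\]
Let $A'$ be $A$ with the pairs at node $i$ resampled independently, and let $z'=\hat z(A')$. If $A,A'\in\cG$, then \eqref{eq:lip} gives $\|\hat z-z'\|\le C$. Since $\sum_j\mu_{ij}^2\le Cd$,
\[
\sum_j\mu_{ij}|\hat z_j|\le C\sqrt d+\sum_j\mu_{ij}|z'_j| .
\]
Given $A'$, the last sum has independent bounded terms, variance at most $Cd$ and mean at most $Cd\|z'\|/\sqrt n$. Its $L^s$ norm is therefore at most $C\sqrt{sd}$. Hence
\[
\bigl\|\hat z_i\,\mathbf 1\{A,A'\in\cG\}\bigr\|_{L^s}\le C\sqrt{s/d}.
\]
Taking $s=8$ gives $\max_i\|\hat z_i\|_{L^8}\le C/\sqrt d$. Taking $s$ to be a small multiple of $d$ shows that w.o.p.\ $\|\hat z\|_{\max}\le c'$, for any fixed $c'>0$. Since $|v_e|\le C\sqrt\rho\,|\hat z|_e$, we obtain Assumption \ref{ass:1}(i) with $k=1$, and w.o.p.\ $\max_e|v_e|\le\sqrt\rho$. Set $v=0$ when the latter fails.

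In particular, w.o.p.\ $\hat z$ is interior and $\nabla\ell(\hat z)=0$. Take $w=P_\cN\hat z$ and the direction $w'$ of Assumption \ref{ass:2}(iii). The unpenalized loss has zero derivative along $w'$; in (b), this includes the diagonal terms by Step 1. So $0=\langle w,w'\rangle\ge\|w\|^2/2$. Thus $\hat z\perp\cN$, and $\hat z$ is a stationary point of the unpenalized loss. Any other such point with $\|z\|_{\max}\le c_1$ is stationary for $\ell$, and so equals $\hat z$.

\textit{Step 4: linearity.} Let $z^L=\mathcal I^{-1}\sum_e\sigma_ex_e\nabla\psi_e(0)$ and $(Hx)_e=\sigma_e\partial_{z^L}\eta_e(\theta^*)$. The map $H$ is a product of maps of norms $O(\sqrt d)$, $O(1/d)$ and $O(\sqrt d)$, so $\|H\|\le C$. Put $\Gamma^2=n|\hat z_0|^4+\sum_{i\geq1}|\hat z_i|^4$. Then $\|\Gamma\|_{L^4}\le C\sqrt n/d$, and $\sum_e\mu_e|\hat z|_e^4\le Cd\,\Gamma^2$ on $\cG$. Taylor expansion of $\nabla\ell(\hat z)=0$ and of $\eta_e$, with the Cauchy--Schwarz inequality, gives w.o.p.
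\[
\|\mathcal I(\hat z-z^L)\|\le\|Q\|\|\hat z\|+Cd\,\Gamma+C\rho\sqrt n,\qquad
|v-Hx|\le C\sqrt d\,(\|\hat z-z^L\|+\Gamma).
\]
The term $\rho\sqrt n$ comes from the $\chi_{ii}$. So Assumption \ref{ass:1}(ii) holds with $\zeta=\sqrt{\log n/d}$.

\textit{Step 5: stability.} W.o.p.\ the conclusions of Steps 2 and 3 hold at all nearby graphs. For $f\ne g$, let $z(s,t)$ interpolate $\hat z$ bilinearly in $(A_f,A_g)$, and let $\ell_{st}$ be the loss with $(A_f,A_g)=(s,t)$. By \eqref{eq:lip}, $\|\partial_sz\|,\|\partial_tz\|\le C/d$. The function $\nabla\ell_{st}(z(s,t))$ vanishes at the four corners, so
\[
0=\int_0^1\!\!\int_0^1\bigl\{\nabla^2\ell_{st}\,\partial_s\partial_tz+\nabla^3\ell_{st}[\partial_sz,\partial_tz]
-\nabla^2\psi_f\,\partial_tz-\nabla^2\psi_g\,\partial_sz\bigr\}\,ds\,dt .
\]
Each $\ell_{st}$ is a convex combination of the corner losses. It therefore satisfies $\nabla^2\ell_{st}\succeq cd$ and \eqref{eq:third}. Since $\partial_s\partial_tz$ is constant, its norm is at most $C/d^2$. With \eqref{eq:chain},
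\[
|D_fv_e|\le\frac{C\rho}{d}=\frac Cn,\qquad |D_fD_gv_e|\le\frac{C\rho^{3/2}}{d^2}=\frac{C}{n^2\sqrt\rho}.
\]
This is Assumption \ref{ass:1}(iii) with $k=1$ and constant $\omega_I$. Theorem \ref{thm:null} now gives \eqref{eq:lsm} for $\hat\theta=\theta^*+\hat z$.

It remains to identify $\hat P=P(\hat\theta)$ in (b). Stationarity means $(A-\hat P)\hat\Theta=0$, so $\hat P$ and $A-\hat P$ have orthogonal ranges. We have $\|\hat P-P\|\le C\varrho\sqrt n\|\hat z\|=o_p(d)$. The matrix Bernstein inequality gives $\|A-P\|=o_p(d)$. Thus, with probability tending to one, the $m$ nonzero eigenvalues of $\hat P$ exceed $\|A-\hat P\|$ in modulus. On this event $\hat P$ is the truncated eigendecomposition of $A$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bickel, P., and P. Sarkar (2016), Hypothesis testing for automated community detection in networks, \textit{J. R. Stat. Soc. B}, 78, 253--273.

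Bousquet, O., and A. Elisseeff (2002), Stability and generalization, \textit{J. Mach. Learn. Res.}, 2, 499--526.

Chatterjee, S., P. Diaconis, and A. Sly (2011), Random graphs with a given degree sequence, \textit{Ann. Appl. Probab.}, 21, 1400--1435.

Chen, Q., V. Syrgkanis, and M. Austern (2022), Debiased machine learning without sample-splitting for stable estimators, arXiv:2206.01825.

Cox, D. R., and E. J. Snell (1968), A general definition of residuals, \textit{J. R. Stat. Soc. B}, 30, 248--275.

Dong, Z., S. Wang, and Q. Liu (2020), Spectral based hypothesis testing for community detection in complex networks, \textit{Inform. Sci.}, 512, 1360--1371.

Dzemski, A. (2019), An empirical model of dyadic link formation in a network with unobserved heterogeneity, \textit{Rev. Econ. Stat.}, 101, 763--776.

Fu, K., J. Hu, and S. Keita (2024), Hypothesis testing for general network models, arXiv:2408.04213.

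He, H., J. Hu, and Z. Bai (2026), A multi-motif spectral goodness-of-fit test for robust community detection in stochastic block models, arXiv:2612.07635.

Hoff, P. D., A. E. Raftery, and M. S. Handcock (2002), Latent space approaches to social network analysis, \textit{J. Amer. Statist. Assoc.}, 97, 1090--1098.

Janson, S. (1994), Orthogonal decompositions and functional limit theorems for random graph statistics, \textit{Mem. Amer. Math. Soc.}, 111(534).

Jin, J., Z. T. Ke, J. Tang, and J. Wang (2025), Network goodness-of-fit for the block-model family, arXiv:2502.08609.

Lei, J. (2016), A goodness-of-fit test for stochastic block models, \textit{Ann. Statist.}, 44, 401--424.

Lei, J. (2025), A modern theory of cross-validation through the lens of stability, arXiv:2505.23592.

Lubold, S., B. Liu, and T. McCormick (2025), Spectral goodness-of-fit tests for complete and partial network data, \textit{Network Science}, 13, e11.

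Ma, C., K. Wang, Y. Chi, and Y. Chen (2020), Implicit regularization in nonconvex statistical estimation, \textit{Found. Comput. Math.}, 20, 451--632.

Privault, N. (2008), Stochastic analysis of Bernoulli processes, \textit{Probab. Surv.}, 5, 435--483.

Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, \textit{Found. Comput. Math.}, 12, 389--434.

Wang, Z., and J. Yao (2021), Central limit theorem for linear spectral statistics of block-Wigner-type matrices, arXiv:2110.12171.

Wu, Q., and J. Hu (2024), A spectral based goodness-of-fit test for stochastic block models, \textit{Statist. Probab. Lett.}, 209, 110104.
\par\endgroup

\end{document}
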